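# A Short Proof of the Competitive Guarantees for Coordinated Cloud-Edge DDoS Scrubbing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou, Zeng, Jiao, Zhong, and Song gave online algorithms that schedule suspicious traffic between an edge facility and cloud scrubbing centers. They derived the competitive ratio $r_1r_2+M$ through a penalized reformulation, its Lagrange dual, optimality conditions, and a rounding analysis. We prove this guarantee by bounding the cost of a single time slot from above and from below. We keep their assumptions: every slot contains a flow, scrubbing a present flow has positive cost, and predictions, when used, are exact. The proof gives a ratio $\rho\le r_2$ for every outcome of the rounding, and it also bounds the cost of the feasible outputs of the variants with a waste penalty. For the prediction-free algorithm with independent rounding across slots, $\rho$ cannot be improved by a constant factor. Separately, we give a duality-free proof of the intermediate fractional bound $r_1$ when the penalty parameter $M$ meets an explicit condition.

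**Index Terms**—DDoS mitigation, online optimization, competitive analysis, switching cost

## 1 Introduction

An enterprise under a Distributed Denial-of-Service (DDoS) attack can scrub a suspicious flow on its own premises or divert it to a cloud center. Local capacity is limited, cloud prices vary, and each new diversion has a setup cost. Zhou et al. [1] model this trade-off as an online mixed-integer program. They propose a prediction-free algorithm (PFO) and a prediction-aware algorithm (PAO). Their main result is that both have expected cost at most $r_1r_2+M$ times the offline optimum.

The three constants come from three stages of their analysis. First, the relaxed problem is rewritten with a large penalty $M$. Second, a dual solution is built from the Karush-Kuhn-Tucker (KKT) conditions of a regularized problem, which gives $r_1$. Third, the rounded schedule is compared with the fractional one, which gives $r_2$. Predictions need a further argument.

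In this paper, we first show that the main result needs only two estimates. In one slot, any feasible decision pays at most the largest possible charge for each flow, and at least the smallest possible charge for one flow. The quotient $\rho$ of these bounds is at most $r_2$, so *every feasible schedule* meets the guarantee. It remains only to check that PFO and PAO are feasible.

Both estimates appear in substance in [1, Appendix B], where they compare the rounded schedule with the fractional one. Our observation is that the lower estimate also applies to the offline optimum. This removes the reformulation, the dual, the KKT conditions, the logarithmic inequalities, the expectations, and the analysis of prediction windows.

We next show that little is lost by this simplification. When PFO rounds independently in different slots, its expected competitive ratio can be an arbitrarily large fraction of $\rho$.

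Finally, we treat two other parts of [1]. We prove the fractional bound $r_1$ in primal form, under an explicit condition on $M$; the main proof does not use this bound. We also apply the two estimates to the variants that prioritize local scrubbing.

## 2 Related Work

**Cloud-Edge Scrubbing:** The model, the algorithms, and the guarantees studied here are due to Zhou et al. [1], who extend the conference paper [2]. Their rounding step is based on the pipage rounding of Ageev and Sviridenko [3]. Luo et al. [4] later studied advance contracts for cloud-edge scrubbing capacity.

The latter work concerns a different problem. We know of no analysis of PFO and PAO other than that of their authors.

**Ratios That Depend on Cost Coefficients:** Lin et al. [5] bounded competitive ratios in geographical load balancing by one plus the largest switching coefficient divided by the smallest operating coefficient. Zhang et al. [6] refined this bound for a regularized algorithm. Shi et al. [7] combined regularization with look-ahead to control the dependence on this quotient.

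Charging switching cost to unavoidable operating cost is therefore an established idea. What we add is that the constant of [1] is already large enough to cover every feasible schedule.

**Entropic Regularization:** Buchbinder, Chen, and Naor [8] introduced the regularized algorithm that [1] adapts, together with its primal-dual analysis. Bubeck et al. [9] and Buchbinder et al. [10] analyzed related algorithms with primal potential functions.

Our Appendix A uses the potential and the logarithmic estimates of [8], in the primal style of [9], [10]. We claim no novelty for these tools.

## 3 Model and Formulation

### 3.1 System Modeling

**Inputs:** There are cloud centers $i\in\mathcal I$, flows $j\in\mathcal J$, and slots $t=1,\dots,T$. The indicator $\lambda_{jt}\in\{0,1\}$ says whether flow $j$ is *present* in slot $t$, and $\sigma_{jt}$ is its volume. The edge has capacity $C_t$ and unit cost $d$. Center $i$ has unit price $b_{it}$, and diverting flow $j$ to it costs $c_{ij}$. All inputs are nonnegative.

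**Control Decisions:** The variable $y_{ijt}\in\{0,1\}$ assigns flow $j$ to center $i$, with $y_{ij0}=0$. The variable $z_{jt}$ is the share of the edge capacity given to flow $j$. We write $Y_{jt}=\sum_i y_{ijt}$.

**Assumptions:** We use the following throughout.

- **(A1)** Every slot has a present flow.
- **(A2)** If $\lambda_{jt}=1$, then $dC_t>0$ and $b_{it}\sigma_{jt}>0$ for all $i$.
- **(A3)** Predictions, when used, are exact.

None of these is new. (A1) is assumed in [1, Appendices A and B], (A2) is necessary for $r_2$ to be finite, and (A3) is stated in [1, Section 3.1].

### 3.2 Problem Formulation

The problem $\mathbf P$ is to minimize

$$P=\sum_{t,j}\Big(dC_tz_{jt}+\sum_i b_{it}\sigma_{jt}y_{ijt}+\sum_i c_{ij}(y_{ijt}-y_{ij,t-1})^+\Big)$$

over binary $y$ and nonnegative $z$, subject to the following for all $j$ and $t$:

$$z_{jt}+Y_{jt}\ge\lambda_{jt},\tag{1a}$$

$$z_{jt}+Y_{jt}\le 1,\tag{1b}$$

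$$C_tz_{jt}+\sigma_{jt}Y_{jt}\ge\sigma_{jt},\tag{1c}$$

$$\textstyle\sum_{k\in\mathcal J} z_{kt}\le 1.\tag{1d}$$

Its optimal value is $P_{opt}$. A nonnegative schedule satisfying (1a)–(1d) is *fractionally feasible*. Each constraint involves only one slot, and all can be met by sending every flow to one center.

Define

$$U=\max_{i,j,t}\,(b_{it}\sigma_{jt}+dC_t),\qquad c=\max_{i,j}c_{ij},\qquad L=\min_{i,j,t:\,\lambda_{jt}=1}\min\{b_{it}\sigma_{jt},\,dC_t\},$$

$$\rho=\frac{|\mathcal J|(U+c)}{L}.$$

For a parameter $\varepsilon>0$, put $\delta=\ln(1+1/\varepsilon)$ and $\kappa=(1+|\mathcal I|\varepsilon)\delta$. The constants of [1] are a penalty $M\ge0$ and

$$r_1=2+\kappa,\qquad r_2=|\mathcal J|(U+c)\max_{i,j,t}\Big(\frac1{b_{it}\sigma_{jt}}+\frac1{dC_t}\Big).$$

The last maximum is at least $1/L$, even if it is restricted to present flows. Hence $\rho\le r_2$.

## 4 Online Algorithms

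We recall the algorithms of [1].

### 4.1 The Prediction-Free Setting

In slot $t$, PFO performs three steps.

**Fractional step.** With $\hat y_{ij0}=0$, it finds a fractionally feasible $(\hat y_t,\hat z_t)$ that minimizes

$$\hat P_t=\sum_j dC_tz_{jt}+\sum_{i,j}b_{it}\sigma_{jt}y_{ijt}+\sum_{i,j}\frac{c_{ij}}\delta\Big((y_{ijt}+\varepsilon)\ln\frac{y_{ijt}+\varepsilon}{\hat y_{ij,t-1}+\varepsilon}-y_{ijt}\Big).$$

**Rounding step.** It rounds the vector $(\hat y_{ijt})_i$ of each flow. While two entries lie strictly between 0 and 1, it moves mass between them until one becomes integral. The direction is random, with probabilities that preserve both expectations. If a single fractional entry remains, it is set to 1. The result is $\bar y_t$.

**Completion step.** With $\bar y_t$ fixed, it chooses a cheapest $z_t$ satisfying (1a)–(1d).

### 4.2 The Prediction-Aware Setting

PAO runs the fractional step through each prediction window. It keeps the solution of the last slot and re-optimizes the relaxation of $\mathbf P$ over the other slots. It then rounds and completes each slot.

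The pseudocode of PAO in [1] leaves the completion step implicit. We include it because (1b) could otherwise fail. Our upper bound on the cost also holds if $z$ is left unchanged.

## 5 Performance Analysis

### 5.1 Overview

For the output $\bar S$ of either algorithm, we will prove

$$P(\bar S)\ \le\ |\mathcal J|(U+c)\,T\ \le\ \rho\,P_{opt}\ \le\ (r_1r_2+M)\,P_{opt}.\tag{2}$$

Section 5.2 contains the entire proof. Sections 5.3 and 5.4 are complements.

### 5.2 Analysis of the Total Cost

**Theorem 1.** *Assume (A1)–(A3). For every $\varepsilon>0$, $M\ge0$, and window length, and for every outcome of the rounding, PFO and PAO return a feasible schedule $\bar S$ with*

$$P(\bar S)\le\rho\,P_{opt}\le(r_1r_2+M)\,P_{opt}.$$

*Proof.* *Feasibility.* In each slot, both algorithms round some fractionally feasible $(\hat y_t,\hat z_t)$. Moving mass preserves $\hat Y_{jt}\in[0,1]$, and a leftover fraction is rounded up. Thus $\bar Y_{jt}=\lceil\hat Y_{jt}\rceil\in\{0,1\}$.

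If $\bar Y_{jt}=1$, take $z_{jt}=0$, which satisfies (1a)–(1c). Otherwise rounding did not change flow $j$, and we keep $z_{jt}=\hat z_{jt}$. No share has increased, so (1d) holds. The completion step therefore has a solution, and $\bar S$ is feasible.

*Upper bound.* Take any fractionally feasible schedule. By (1b) and $(y_{ijt}-y_{ij,t-1})^+\le y_{ijt}$, flow $j$ pays in slot $t$ at most

$$dC_tz_{jt}+\sum_i(b_{it}\sigma_{jt}+c_{ij})\,y_{ijt}\le U+c.$$

*Lower bound.* In each slot some flow $j$ is present. By (1a), it pays at least

$$dC_tz_{jt}+\sum_ib_{it}\sigma_{jt}y_{ijt}\ge L(z_{jt}+Y_{jt})\ge L.$$

Summing over slots, every fractionally feasible schedule $S$ satisfies

$$LT\le P(S)\le|\mathcal J|(U+c)\,T.\tag{3}$$

Apply the right inequality to $\bar S$ and the left one to an optimal schedule. Since $\rho\le r_2$ and $r_1\ge1$, this gives (2). ∎

Taking expectations yields the main result of [1]. The ratio stated there for PAO is $r_1r_2r_3+M$ with $r_3=1$, so both settings are covered. Applying the left inequality of (3) to $(\hat y,\hat z)$ also gives the rounding bound [1, Theorem 2].

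The proof avoids one faulty step in the original. The last line of the proof of [1, Theorem 4] replaces $r_1r_2(1+M)$ by $r_1r_2+M$, which is smaller when $M>0$. Theorem 1 shows that the announced ratio is nevertheless correct.

### 5.3 Analysis of Tightness

The proof above ignores how the fractional decisions are chosen. For PFO, using that information cannot improve $\rho$ by a constant factor.

**Theorem 2.** *Suppose PFO uses independent random choices in different slots. For every $\varepsilon>0$ and $\gamma<1$, there is an instance satisfying (A1) and (A2) on which $E[P(\bar S)]\ge\gamma\rho\,P_{opt}$.*

*Proof.* Take $n$ centers and $m$ flows, with $b_{it}=1$, $c_{ij}=c>0$, $C_t=1/2$, and $d=2$. In slot 1, all flows are present with volume 1. Afterwards, flow 1 is present with volume 1, and the others are absent with volume 0. Then $U=2$, $L=1$, and $\rho=m(2+c)$. Keeping all flows at one center shows $P_{opt}\le m(1+c)+T-1$.

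For a present flow, (1a)–(1c) force $z_{jt}=0$ and $Y_{jt}=1$. If its previous vector is symmetric across centers, strict convexity makes its new vector uniform. For an absent flow, $\hat P_t$ is minimized by keeping the previous vector and setting $z_{jt}=0$. By induction, $\hat y_{ijt}=1/n$ for all $i,j$ and $t\ge1$.

Rounding leaves no leftover fraction here. It therefore assigns each flow to a uniformly random center, independently across slots. Every slot after the first has expected cost $1+mc(1-1/n)$, so

$$\liminf_{T\to\infty}\frac{E[P(\bar S)]}{\rho\,P_{opt}}\ge\frac{1+mc(1-1/n)}{m(2+c)}.$$

The right side tends to 1 as $n,c\to\infty$. ∎

### 5.4 Analysis of the Fractional Step

For completeness, we also prove the intermediate bound $r_1$. After eliminating its auxiliary variables, the penalized problem $\mathbf P''$ of [1] minimizes

$$P''(y,z)=P(y,z)+M\sum_t\max\Big\{1,\sum_jz_{jt}\Big\}$$

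over $y,z\ge0$ subject to (1a) and (1c). Its remaining constraint, numbered (6a) in [1], follows by summing (1a) over all flows but one.

In [1], $M$ is taken to be large, without a stated threshold. To give one, define

$$g_{ijt}=\frac{c_{ij}}\delta\ln\frac{\hat y_{ijt}+\varepsilon}{\hat y_{ij,t-1}+\varepsilon},\qquad p_{ijt}=b_{it}\sigma_{jt}+g_{ijt},\qquad\theta_{jt}=\min_ip_{ijt}.$$

Call $(j,t)$ *idle* if $\lambda_{jt}=\sigma_{jt}=0$. For other pairs, let $s_{jt}=\min\{1/\lambda_{jt},\,C_t/\sigma_{jt}\}$, where a quotient with zero denominator is $\infty$. Our condition is

$$s_{jt}\theta_{jt}\le dC_t+M\quad\text{for all non-idle }(j,t).\tag{4}$$

Since $g_{ijt}\le c_{ij}$, it holds whenever $M\ge s_{jt}\min_i(b_{it}\sigma_{jt}+c_{ij})$ for all such pairs. If absent flows have volume zero, $M\ge U+c$ suffices. Condition (4) also follows from the KKT system on which the proof in [1] relies, as we check at the end of Appendix A.

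**Theorem 3.** *If (4) holds, then $P''(\hat y,\hat z)\le r_1P''_{opt}$.*

*Proof.* See Appendix A. Each flow is compared with one alternative, namely sending it entirely to the center with the smallest $p_{ijt}$. ∎

This is the consequence of [1, Theorem 1] that is used there. By linear programming duality, it is equivalent to the existence of a feasible dual solution of value $D$ with $P''(\hat y,\hat z)\le r_1D$. We do not assert it for the particular dual assignment printed in [1, Appendix A]. That assignment makes a nonnegative variable negative when a coordinate with $c_{ij}>0$ decreases.

## 6 Prioritizing Local Scrubbing

### 6.1 Model and Algorithms

The extension in [1] adds a binary variable $x_{jt}$ for local scrubbing and a penalty $a\ge0$ on the unused share $w_t\ge0$ of the edge. It minimizes

$$P_u=\sum_{t,j}\Big(d\sigma_{jt}x_{jt}+\sum_ib_{it}\sigma_{jt}y_{ijt}+\sum_ic_{ij}(y_{ijt}-y_{ij,t-1})^+\Big)+a\sum_tw_t$$

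subject to (1c) and

$$\lambda_{jt}\le x_{jt}+Y_{jt}\le1,\qquad0\le z_{jt}\le x_{jt},\qquad w_t+\sum_jz_{jt}=1.$$

The algorithms PFOW and PAOW apply the steps of Section 4 to this problem. After rounding $y$, they set $\bar x_{jt}=0$ if $\bar Y_{jt}=1$, and $\bar x_{jt}=\lambda_{jt}$ otherwise. The completion step chooses $z$ and $w$.

### 6.2 Theoretical Analysis

Let

$$U_u=\max_{j,t}d\sigma_{jt}+\max_{i,j,t}b_{it}\sigma_{jt},\qquad L_u=\min_{i,j,t:\,\lambda_{jt}=1}\min\{d\sigma_{jt},\,b_{it}\sigma_{jt}\},$$

$$\rho_u=\frac{|\mathcal J|(U_u+c)+a}{L_u}.$$

The ratio in [1] is $r_1'r_2'+M'$, where $r_1'=1+\kappa$, $M'\ge0$, and

$$r_2'=\big(|\mathcal J|(U_u+c)+a\big)\Big(\max_{j,t}\frac1{d\sigma_{jt}}+\max_{i,j,t}\frac1{b_{it}\sigma_{jt}}\Big)\ge\rho_u.$$

**Theorem 4.** *Assume (A1), (A3), and $L_u>0$. Every feasible output $\bar S$ of PFOW or PAOW satisfies*

$$P_u(\bar S)\le\rho_uP_{u,opt}\le(r_1'r_2'+M')P_{u,opt}.$$

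*If absent flows have volume zero, both algorithms always return a feasible output.*

*Proof.* Since $x_{jt}+Y_{jt}\le1$ and $w_t\le1$, a feasible schedule pays at most $|\mathcal J|(U_u+c)+a$ per slot. Since $x_{jt}+Y_{jt}\ge1$ for a present flow, it pays at least $L_u$ per slot. The cost bound follows.

For feasibility, take $z_{jt}=\bar x_{jt}\hat z_{jt}$ and $w_t=1-\sum_jz_{jt}\ge0$. Only (1c) needs checking. It is immediate if $\bar Y_{jt}=1$. If $\bar x_{jt}=1$, then $\hat Y_{jt}=0$ and (1c) is inherited from the fractional solution. In the remaining case the flow is absent, so $\sigma_{jt}=0$. ∎

The condition on volumes concerns only the algorithms' rule for $\bar x$, which can otherwise leave an absent flow's traffic unscrubbed. The intermediate fractional bound for this extension [1, Theorem 5] is not needed, and we do not reprove it.

## 7 Concluding Remarks

Under (A1)–(A3), the competitive guarantee of [1] follows from feasibility and the two-sided estimate (3), with a ratio $\rho\le r_2$. The guarantee therefore does not distinguish PFO and PAO from other feasible policies. This says nothing against their reported empirical advantage. Theorem 2 shows that a substantially better general bound would require a change to PFO, and correlating its rounding across slots is a natural candidate.

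## Appendix A: Proof of Theorem 3

Fix a flow and omit its index $j$. Let $P_j$ denote its part of the cost $P$, and let $\Theta_j=\sum_t\theta_t$. The partial derivatives of $\hat P_t$ at its minimizer are $p_{it}$ for $y_{it}$ and $dC_t$ for $z_t$.

**Optimality in one slot.** The constraints depend on $y$ only through $Y_t$, so mass can be moved freely between centers. Hence $p_{it}=\theta_t$ whenever $\hat y_{it}>0$.

It is also feasible to send the whole flow to a center attaining $\theta_t$ and set $z_t=0$. The feasible set is convex, so the derivative toward this point is nonnegative:

$$dC_t\hat z_t+\sum_ip_{it}\hat y_{it}=dC_t\hat z_t+\theta_t\hat Y_t\le\theta_t.\tag{5}$$

Moreover, $\theta_t\ge0$. Otherwise (5) forces $\hat Y_t=1$. Every positive coordinate then has $g_{it}\le\theta_t<0$ and has strictly decreased, which gives the contradiction $\hat Y_{t-1}>1$.

In an idle slot, the feasible choice $(\hat y_{t-1},0)$ minimizes each of this flow's terms in $\hat P_t$. There, $g_{it}=p_{it}=\theta_t=0$ for all $i$.

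**The online cost.** For $u,v\ge0$, in either order,

$$u\ln\frac{u+\varepsilon}{v+\varepsilon}=\int_v^u\frac u{q+\varepsilon}\,dq\ge\int_v^u\frac q{q+\varepsilon}\,dq.$$

With $(u,v)=(\hat y_{it},\hat y_{i,t-1})$, the last integrals telescope from $\hat y_{i0}=0$. Thus $\sum_tg_{it}\hat y_{it}\ge0$. Summing (5) over $t$ now shows that the flow's non-switching cost is at most $\Theta_j$.

If coordinate $i$ increases in slot $t$, then $g_{it}\le p_{it}=\theta_t$. The inequality $u-v\le u\ln(u/v)$ for $u,v>0$ gives

$$c_i(\hat y_{it}-\hat y_{i,t-1})\le\delta(\hat y_{it}+\varepsilon)g_{it}\le\delta(\hat y_{it}+\varepsilon)\theta_t.$$

Since $\theta_t\ge0$ and $\hat Y_t\le1$, the switching cost in slot $t$ is at most $\kappa\theta_t$. Therefore

$$P_j(\hat y,\hat z)\le(1+\kappa)\Theta_j.\tag{6}$$

**The offline cost.** Let $(y,z)$ be optimal for $\mathbf P''$. In a non-idle slot, (1a) and (1c) give $Y_t+s_tz_t\ge1$. By $\theta_t\ge0$ and (4),

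$$\theta_t\le\sum_ip_{it}y_{it}+(dC_t+M)z_t.\tag{7}$$

This also holds in idle slots.

Put $\varphi_{it}=\frac{c_i}\delta\ln\frac{1+\varepsilon}{\hat y_{it}+\varepsilon}\in[0,c_i]$, so that $g_{it}=\varphi_{i,t-1}-\varphi_{it}$. Summation by parts with $y_{i0}=0$ gives

$$\sum_tg_{it}y_{it}=\sum_t\varphi_{i,t-1}(y_{it}-y_{i,t-1})-\varphi_{iT}y_{iT}\le c_i\sum_t(y_{it}-y_{i,t-1})^+.$$

Summing (7) over $t$ therefore gives $\Theta_j\le P_j(y,z)+M\sum_tz_t$. Summing over flows gives $\sum_j\Theta_j\le P''_{opt}$.

Finally, $MT\le P''_{opt}$, and $\hat z$ satisfies (1d). By (6),

$$P''(\hat y,\hat z)=P(\hat y,\hat z)+MT\le(2+\kappa)P''_{opt}.\qquad∎$$

**Relation to the hypothesis of [1].** The proof in [1] uses nonnegative multipliers satisfying its equations (16a)–(16g). Fix a slot and put $A_j=\alpha_j+\sum_{k\ne j}\beta_k$. Equations (16a)–(16c) there give

$$\theta_j=A_j+\mu_j,\qquad dC_t=A_j+(C_t/\sigma_j)\mu_j.$$

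If $\lambda_j=1$, then $s_j=\min\{1,C_t/\sigma_j\}$, so $s_j\theta_j\le dC_t$. If $\lambda_j=0<\sigma_j$, then (1c) makes (1a) slack for $j$. It also makes (6a) of [1] slack for every $k\ne j$. Equations (16d) and (16e) there force $A_j=0$, so $s_j\theta_j=dC_t$. Thus (4) holds whenever those multipliers exist.
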